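\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, bm, booktabs}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Two-Hop Proof for Graph Convolution with Heterophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adaptive Simple Graph Convolution (ASGC)~\citep{cm22} filters a node feature by regressing it on its own propagations through a graph. Its main guarantee concerns the expected graph of a block model with $r$ equal communities: given at least $r$ hops, ASGC keeps the community means and divides the noise variance by the community size, under homophily or heterophily. Here we prove this in a few lines. The best fit that is constant on each community is the vector of community averages, and that vector is an explicit combination of the first two propagations. The proof uses no eigenvectors, rank argument, or rotation of Gaussian noise. It shows that two hops suffice for every $r$ and every input, and it replaces a step of the original argument that fails for $r \geq 3$.
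\end{abstract}

\section{Introduction}
Features attached to the nodes of a network are often noisy, and the edges can help to remove the noise. Simple Graph Convolution (SGC)~\citep{wu19} does this by repeated averaging over neighbors, which suits homophilous networks, where neighbors tend to be alike. To cover heterophilous networks as well, \citet{cm22} introduced ASGC, which chooses its filter by least squares. Their main theorem gives the exact distribution of its output on a stochastic block model, and a companion theorem does the same for SGC.

Their proof, the only one we know, sets out to identify the whole subspace over which ASGC optimizes. It argues that this is almost surely the column span of the adjacency matrix, then computes the projection onto that span in an orthonormal basis, reusing calculations made for SGC. We ask whether the minimizer can be found without identifying the subspace.

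We show that it can. We minimize over a larger set, where the answer is just a list of averages, and check with one identity that this answer is available to ASGC. This proves the theorem in its general, multi-community form, with the requirement of $r$ hops lowered to two. For completeness we also give a short proof of the SGC theorem; the ASGC proof does not depend on it.

\section{Background}\label{sec:background}
\paragraph{Preliminaries} For a weighted adjacency matrix $\bm{A}$ with diagonal degree matrix $\bm{D}$, let $\bm{S} = \bm{D}^{-1/2}\bm{A}\bm{D}^{-1/2}$. A \emph{hop} is a multiplication by $\bm{S}$. We write $\bm{1}$ for the all-ones vector and $\bar{x}$ for the average of the entries of a vector $\bm{x}$. The following model is that of \citet{cm22}, with equal community sizes as in their theorems.

\begin{definition}[Featured stochastic block model, FSBM]
Split $n$ nodes into $r \geq 2$ communities $C_1,\dots,C_r$ of size $n/r$, with indicator vectors $\bm{c}_1,\dots,\bm{c}_r$. Given edge probabilities $p$ and $q$, not both zero, the expected adjacency matrix has $A_{uv}=p$ when $u$ and $v$ share a community (including $u=v$) and $A_{uv}=q$ otherwise. The feature is $\bm{x}=\bm{f}+\bm{\eta}$, with signal $\bm{f}=\sum_i \mu_i\bm{c}_i$ for fixed reals $\mu_i$ and noise $\bm{\eta}\sim\mathcal{N}(0,\sigma^2\bm{I})$.
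\end{definition}

\paragraph{The two filters} With $K \geq 1$ hops, SGC returns $\bm{x}_\text{SGC}=\bm{S}^K\bm{x}$. ASGC returns the vector $\bm{x}_\text{ASGC}$ closest to $\bm{x}$, in Euclidean norm, among the \emph{candidates}
\[
    \beta_1\bm{S}\bm{x}+\beta_2\bm{S}^2\bm{x}+\dots+\beta_K\bm{S}^K\bm{x},
    \qquad \beta_1,\dots,\beta_K\in\mathbb{R}.
\]
These are the conventions of the original theorems: both filters run on the expected adjacency matrix, SGC adds no extra self-loops, and ASGC omits the penalized term $\beta_0\bm{x}$ that it uses in practice. Appendix~\ref{app:reg} restores that term.

\section{Motivating Example}
Take three communities of two nodes, with $p=0$ and $q=1$. A hop replaces the value at each node by the average over the four nodes outside its community. Table~\ref{tab:example} follows one feature through two hops.

\begin{table}[ht]
\centering
\caption{Two hops on a fully heterophilous graph.}\label{tab:example}
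\smallskip
\begin{tabular}{lccc}
\toprule
 & $C_1$ & $C_2$ & $C_3$ \\ \midrule
$\bm{x}$ & $1,\ 3$ & $4,\ 8$ & $7,\ 13$ \\
$\bm{S}\bm{x}$ & $8,\ 8$ & $6,\ 6$ & $4,\ 4$ \\
$\bm{S}^2\bm{x}$ & $5,\ 5$ & $6,\ 6$ & $7,\ 7$ \\ \midrule
$2\bm{S}^2\bm{x}-\bm{S}\bm{x}$ & $2,\ 2$ & $6,\ 6$ & $10,\ 10$ \\
\bottomrule
\end{tabular}
\end{table}

After one hop, nodes in the same community agree, so no candidate can fit $\bm{x}$ better than the community averages $2,6,10$. Each hop distorts these averages, multiplying their offsets from the overall average $6$ by $-\tfrac12$. The last row undoes the distortion, so it is the output of ASGC. The general proof is the same.

\section{Theoretical Guarantees}
For any $\bm{x}\in\mathbb{R}^n$, let $\bm{y}$ be the vector obtained by replacing each entry of $\bm{x}$ with the average over its community. Every node has degree $d=(p-q)\tfrac{n}{r}+qn>0$, so $\bm{S}=\bm{A}/d$. A node gives weight $q$ to all nodes and a further $p-q$ to those in its own community, so $\bm{A}\bm{x}=qn\,\bar{x}\bm{1}+(p-q)\tfrac{n}{r}\,\bm{y}$. Dividing by $d$ gives the case $k=1$ of
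\begin{equation}\label{eqn:hop}
    \bm{S}^k\bm{x}=\bar{x}\bm{1}+\lambda^k(\bm{y}-\bar{x}\bm{1})
    \quad\text{for all } k\geq 1,
    \qquad\text{where } \lambda=\frac{p-q}{p+(r-1)q}.
\end{equation}
The other cases follow in turn: the right side is constant on each community and has average $\bar{x}$, so by the case $k=1$, a further hop just multiplies its second term by $\lambda$.

We number the theorems as in \citet{cm22}, where $\lambda$ is called $\lambda_2$. Below, $\bar{\eta}_i$ denotes the average of $\bm{\eta}$ over $C_i$.

\begin{theorem}[SGC Mixes the Community Means]\label{thm:sgc}
On an FSBM, with $\bar{\mu}=\tfrac1r\sum_i\mu_i$ and any $K\geq1$,
\[
    \bm{x}_\text{SGC}=\lambda^K\bm{f}+(1-\lambda^K)\bar{\mu}\bm{1}+\sum\nolimits_i\theta_i\bm{c}_i,
    \qquad
    \theta_i\sim\mathcal{N}\!\left(0,\tfrac{1}{n}\big(1+(r-1)\lambda^{2K}\big)\sigma^2\right).
\]
\end{theorem}
\begin{proof}
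Applying Equation~\ref{eqn:hop} to $\bm{f}$ and to $\bm{\eta}$ gives the formula with $\theta_i=\bar{\eta}+\lambda^K(\bar{\eta}_i-\bar{\eta})$, a centered Gaussian. Since $\Var(\bar{\eta})=\Cov(\bar{\eta},\bar{\eta}_i)=\sigma^2/n$ and $\Var(\bar{\eta}_i)=r\sigma^2/n$, the variables $\bar{\eta}$ and $\bar{\eta}_i-\bar{\eta}$ are uncorrelated, with variances $\sigma^2/n$ and $(r-1)\sigma^2/n$.
\end{proof}

Thus SGC multiplies differences between community means by $\lambda^K$. The main theorem says that ASGC leaves them intact, whatever the sign of $\lambda$.

\begin{theorem}[ASGC Returns the Community Averages]\label{thm:asgc}
If $p\neq q$ and $K\geq2$, then $\bm{x}_\text{ASGC}=\bm{y}$ for every $\bm{x}\in\mathbb{R}^n$. In particular, for the FSBM feature,
\[
    \bm{x}_\text{ASGC}=\bm{f}+\sum\nolimits_i\bar{\eta}_i\bm{c}_i,
    \qquad\text{with independent } \bar{\eta}_i\sim\mathcal{N}\!\left(0,\tfrac{r}{n}\sigma^2\right).
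\]
\end{theorem}
\begin{proof}
The unique least squares fit of a constant to a list of numbers is their average. Hence $\bm{y}$ is the unique vector closest to $\bm{x}$ among those constant on each community. By Equation~\ref{eqn:hop}, every candidate is such a vector, and
\begin{equation}\label{eqn:key}
    (1+\lambda)\,\bm{S}\bm{x}-\bm{S}^2\bm{x}
    =\lambda\bar{x}\bm{1}+\lambda(\bm{y}-\bar{x}\bm{1})
    =\lambda\bm{y}.
\end{equation}
As $\lambda\neq0$, the vector $\bm{y}$ is itself a candidate, so $\bm{x}_\text{ASGC}=\bm{y}$. For the FSBM feature, $\bm{y}$ equals $\mu_i+\bar{\eta}_i$ on $C_i$, and the $\bar{\eta}_i$ are averages of disjoint sets of $n/r$ independent $\mathcal{N}(0,\sigma^2)$ variables.
\end{proof}

This contains both of the original statements, which assume $r=2$ and $K\geq2$, or general $r$ and $K\geq r$. Neither remaining hypothesis can be dropped. If $p=q$, every candidate is a multiple of $\bm{1}$. If $K=1$, take $\bar{x}\neq0$ and $\bm{y}\neq\bar{x}\bm{1}$. By Equation~\ref{eqn:hop}, $\beta_1\bm{S}\bm{x}=\bm{y}$ then forces $\beta_1=1$ and $\beta_1\lambda=1$, which is impossible unless $q=0$.

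\section{Related Work}
\paragraph{The original analysis} The model, the ASGC filter and both output distributions are due to \citet{cm22}. Equation~\ref{eqn:hop}, which we derived directly, is equivalent to a formula for $\bm{S}^K$ in their appendix. Their proof for ASGC has three parts: an orthonormal basis for the column span of $\bm{S}$; the assertion that, for $K\geq r$, the candidates almost surely fill this span; and a calculation of the projection using rotation invariance of the noise. We keep the easy half of the assertion, that the candidates lie in the span. Equation~\ref{eqn:key} and the least squares property of an average replace everything else.

The other half of the assertion, as it appears in the arXiv version, does not hold in general. For $p\neq q$, Equations~\ref{eqn:hop} and~\ref{eqn:key} show that the column span of $\bm{S}$ is the $r$-dimensional space of vectors constant on each community. Yet by Equation~\ref{eqn:hop}, all candidates lie in the span of $\bm{1}$ and $\bm{y}$. The two spaces therefore differ for every input once $r\geq3$. They also differ when $r=2$ and $q=0$, since every propagation then equals $\bm{y}$. The theorem is nevertheless true, because the candidates need only include the single vector $\bm{y}$.

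\paragraph{Polynomial filters} The principle behind Equation~\ref{eqn:key} is classical: if a symmetric matrix has few distinct eigenvalues, then its spectral projections, and its inverse when there is one, are low-degree polynomials in it. \citet{im98} explain Krylov methods through this role of the minimal polynomial. \citet{hoffman63} expresses the all-ones matrix as a polynomial in the adjacency matrix of a connected regular graph, and related constructions give finite-time consensus~\citep{sh07} and exact subspace projection by graph filters~\citep{romero20}. In graph learning, \citet{huang24} note that further hops add nothing once the Krylov subspace of a feature stops growing. Our contribution is to apply this principle to ASGC, where the required polynomial is a quadratic that can be checked by hand.

\paragraph{Convolution on block models} \citet{wu23} separate the mixing and denoising effects of repeated convolution on sampled block models; both effects are visible in Theorem~\ref{thm:sgc}. Also for sampled graphs, \citet{wbf24} remove the top eigenvector from the convolution and rescale to recover centered class means approximately. On the expected graph, their filter amounts to isolating $\bm{y}-\bar{x}\bm{1}$ in Equation~\ref{eqn:hop}. These works treat prescribed filters, whereas the coefficients of ASGC are fitted to the feature.

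\section{Conclusion}
On the expected graph of an FSBM with $p \neq q$, ASGC with two or more hops averages the feature within each community. One identity proves this for any number of communities, and the denoising guarantee is then the usual formula for the variance of an average. Like the original theorems, our results concern expected adjacency matrices, and we make no claim about sampled graphs.

\begin{thebibliography}{9}

\bibitem[Chanpuriya and Musco(2022)]{cm22}
S.~Chanpuriya and C.~Musco.
Simplified graph convolution with heterophily.
In \emph{Advances in Neural Information Processing Systems 35}, 2022. arXiv:2202.04139.

\bibitem[Hoffman(1963)]{hoffman63}
A.~J. Hoffman.
On the polynomial of a graph.
\emph{American Mathematical Monthly}, 70(1):30--36, 1963.

\bibitem[Huang et~al.(2024)]{huang24}
K.~Huang, W.~Cao, H.~Ta, X.~Xiao, and P.~Li\`o.
Optimizing polynomial graph filters: A novel adaptive Krylov subspace approach.
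In \emph{Proceedings of the ACM Web Conference}, 2024. arXiv:2403.07954.

\bibitem[Ipsen and Meyer(1998)]{im98}
I.~C.~F. Ipsen and C.~D. Meyer.
The idea behind Krylov methods.
\emph{American Mathematical Monthly}, 105(10):889--899, 1998.

\bibitem[Romero et~al.(2020)]{romero20}
D.~Romero, S.~Mollaebrahim, B.~Beferull-Lozano, and C.~Asensio-Marco.
Fast graph filters for decentralized subspace projection.
arXiv:2011.07579, 2020.

\bibitem[Sundaram and Hadjicostis(2007)]{sh07}
S.~Sundaram and C.~N. Hadjicostis.
Finite-time distributed consensus in graphs with time-invariant topologies.
In \emph{Proceedings of the American Control Conference}, pages 711--716, 2007.

\bibitem[Wang et~al.(2024)]{wbf24}
R.~Wang, A.~Baranwal, and K.~Fountoulakis.
Analysis of corrected graph convolutions.
In \emph{Advances in Neural Information Processing Systems 37}, 2024. arXiv:2405.13987.

\bibitem[Wu et~al.(2019)]{wu19}
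F.~Wu, A.~Souza, T.~Zhang, C.~Fifty, T.~Yu, and K.~Weinberger.
Simplifying graph convolutional networks.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Wu et~al.(2023)]{wu23}
X.~Wu, Z.~Chen, W.~Wang, and A.~Jadbabaie.
A non-asymptotic analysis of oversmoothing in graph neural networks.
In \emph{International Conference on Learning Representations}, 2023.

\end{thebibliography}

\section{Appendix}
\subsection{Finite Regularization}\label{app:reg}
In practice, ASGC returns $\beta_0\bm{x}+\bm{v}$, where the scalar $\beta_0$ and the candidate $\bm{v}$ minimize $\norm{\beta_0\bm{x}+\bm{v}-\bm{x}}_2^2+R^2\beta_0^2$ for a chosen $R$. The original theorems fix $\beta_0=0$, but the regularized output also follows from Theorem~\ref{thm:asgc}.

\begin{theorem}[Regularized ASGC]
If $p\neq q$, $K\geq2$ and $R>0$, then for every $\bm{x}\in\mathbb{R}^n$ the regularized filter returns
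\[
    \bm{y}+\beta_0(\bm{x}-\bm{y}),
    \qquad
    \beta_0=\frac{\norm{\bm{x}-\bm{y}}_2^2}{\norm{\bm{x}-\bm{y}}_2^2+R^2}.
\]
\end{theorem}
\begin{proof}
For fixed $\beta_0$, the best $\bm{v}$ is the orthogonal projection of $(1-\beta_0)\bm{x}$ onto the space of candidates, which is $(1-\beta_0)\bm{y}$ by Theorem~\ref{thm:asgc}. The loss becomes $(1-\beta_0)^2\norm{\bm{x}-\bm{y}}_2^2+R^2\beta_0^2$, a strictly convex quadratic with the stated minimizer.
\end{proof}

As $R\to\infty$ the output tends to $\bm{y}$, in agreement with the convention of Section~\ref{sec:background}.

\end{document}
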